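\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Norm}{\operatorname{Norm}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}

\title{Stochastic Gradient Descent Makes Every Layer\\ of a Deep Residual Network Sparse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trained MLP blocks activate few neurons on any given input, although nothing in the loss asks them to. Existing explanations treat shallow models or the first training step, or relate sparsity to flatness through quantities that must be measured. We prove that sparsity emerges, starting from random initialization. We consider pre-normalized residual networks of any fixed depth on high-dimensional inputs, with all layers trained by unregularized SGD with a small constant step on noisy labels. In every layer, the fraction of active neurons falls from $1/2$ to $O(\log^3 t/t)$, where $t$ is the rescaled number of steps. The constant does not depend on the width, and the exponent of $t$ is optimal. We prove this for ReLU networks learning a noisy linear target from fresh samples, and for sharp softplus networks fitting arbitrary labels on a finite training set. In the ReLU setting no neuron dies, and without label noise the active fraction stays near $1/2$ forever. The main tool is a dimension-free gradient inequality for the Hessian trace. It holds uniformly over a region in which the features of all layers change by order one.
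\end{abstract}

\section{Introduction}

\citet{li2023} found that the MLP blocks of trained networks are sparsely activated. About half of the neurons fire at initialization and only a few percent after training, yet the neurons are not dead. The effect survives when every batch consists of fresh random inputs with random labels, so they attributed it to the training dynamics.

\citet{peng2023} asked for an explanation that covers deep networks, many steps and standard training, and proposed the preference of SGD for flat minima. They bound the Hessian trace from below by a weighted count of active neurons. Two things are then taken from experiments or assumed: that training makes the trace small, and that it does so by silencing neurons. The second point is a real obstacle. A ReLU block can shrink its activations as much as it likes without changing a single firing pattern. One has to know which route to flatness SGD takes.

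We determine that route for residual networks on high-dimensional data. Let $\eta$ be the step size, $\nu^2$ the variance of the label noise and $\lambda$ the output multiplier. Our main results, Theorems~\ref{thm:relu} and~\ref{thm:fit}, say that after $k$ steps
\[
 \text{fraction of active neurons in each layer}\ \le\ \frac{C\log^3 t}{t},
 \qquad t=\tfrac14\,k\eta^2\lambda^2\nu^2 .
\]
This holds up to any fixed horizon $t\le\tau$, once the dimension is large and the step is small. Nothing is assumed about the trajectory. The paper is organized as follows:
\begin{itemize}
 \item In Section~\ref{sec:prelim}, we define the network, the training procedure and the condition on the data;
 \item In Sections~\ref{sec:illus} and~\ref{sec:gauss}, we outline the mechanism and show that parameters which are flat and not far from initialization are sparse;
 \item In Section~\ref{sec:slope}, we prove the gradient inequality, and deduce that the gradient flow of the Hessian trace reaches such parameters;
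 \item In Section~\ref{sec:main}, we pass from this flow to SGD and prove the main theorems;
 \item In Section~\ref{sec:disc}, we show that the rate is optimal and that the noise is necessary, and we state the limits of the results.
\end{itemize}
To our knowledge, this is the first proof that SGD from a dense random initialization makes all layers of a deep network arbitrarily sparse.

\section{Related Works}

\citet{li2023} prove that the expected gradient at initialization lowers the positive activations of the last hidden layer. \citet{shvetsov2026} also establish a negative drift at initialization. These arguments use an independence that training destroys. The sequel \citep{peng2026} to \citet{peng2023} expresses the number of active neurons as a ratio involving a flatness measure, and observes empirically that the ratio decreases.

The closest setting to ours is that of \citet{cornacchia2021}. They train one hidden layer on Gaussian inputs with random labels, and observe that the biases drift down until the neurons rarely fire, while the weights do not vanish. Their theorems on pure label noise concern a single neuron, or one bias-free hidden layer on the standard basis. Negative drifts are also derived for sharpness-aware training of two-layer networks \citep{andriushchenko2023a}, for injected input noise \citep{bricken2023}, and for large steps in a simplified two-layer model \citep{ahn2023}. \citet{andriushchenko2023b} analyze diagonal linear networks and conjecture that SGD noise sparsifies features in general networks. The idea that noise lowers biases is therefore not ours. We contribute its proof at every depth, with a rate.

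That label noise makes SGD descend the Hessian trace is due to \citet{blanc2020}, \citet{damian2021} and \citet{li2022}, the last building on \citet{katzenberger1991}. We use the theorem of \citet{li2022} for softplus. It requires a smooth loss, so we give a separate argument for ReLU. The limiting flow is nonconvex, and global analyses of it concern simpler models, such as two-layer networks with special smooth activations \citep{gatmiry2024}. Rarely firing neurons appear in constructions of flat two-layer networks by \citet{wen2023} and \citet{liang2025}.

Our random matrix argument starts from the Gaussianity of typical projections \citep{sudakov1978,diaconis1984}. It makes that property uniform by playing concentration against the size of a net, as \citet{bubeck2021} do for a different purpose. We use a large output multiplier as in \citet{chizat2019} to shorten the fitting phase. The later dynamics are not lazy, since the firing patterns change by order one.

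\section{Preliminary}\label{sec:prelim}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $W_2$ for the quadratic Wasserstein distance. For a vector-valued function $Y$ of the input $x$, put
\[
 \|Y\|=(\E|Y|^2)^{1/2},\qquad \|Y\|_w=\sup_{|u|=1}\|u\cdot Y\|,\qquad Y^\circ=Y-\E Y .
\]
For every matrix $W$ we have
\begin{equation}\label{eq:weak}
 |\E Y|\le\|Y\|_w,\qquad \|WY\|\le |W|\,\|Y\|_w .
\end{equation}

\subsection{Network and Training}

Fix a depth $L$ and constants $A\ge2$ and $\varepsilon>0$. Let $\Norm(h)=h/\sqrt{|h|^2+\varepsilon}$ be RMS normalization, scaled to unit length. On input $x\in\R^d$ the network computes, for $l=1,\dots,L$,
\begin{equation}\label{eq:net}
\begin{gathered}
 h^0=(x,\,w\cdot x)\in\R^{d+1},\qquad n^l=\Norm(h^{l-1}),\qquad z^l=K^ln^l+b^l\in\R^m,\\
 \alpha^l=\sigma(z^l),\qquad h^l=h^{l-1}+V^l\alpha^l+\beta^l,\qquad f(x)=\lambda\,h^L_{d+1}.
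\end{gathered}
\end{equation}
The blocks do not write to the first $d_0$ coordinates, so those rows of $V^l$ and $\beta^l$ are fixed at zero. The last entry of $\beta^l$ is also fixed at zero. We assume that $m$, $d_0$ and $d-d_0$ lie in $[d/A,Ad]$. For example, $m=4d$ and $d_0=d/100$ are allowed.

The \emph{output weights} $a$ consist of $w$ and the last rows of the $V^l$. All other parameters form $\theta$. Thus
\[
 f=\lambda\,a\cdot\phi,\qquad \phi=(x,\alpha^1,\dots,\alpha^L).
\]
We initialize $a=0$. The entries of $\theta_0$ are independent centered Gaussians, with variance $1/m$ in $K^l$, $1/(d-d_0)$ in $V^l$, and $d^{-2}$ in the biases. Pre-activations then have size $m^{-1/2}$. The activation is either ReLU, $\sigma(z)=z_+$, or the softplus of relative width $\vartheta>0$,
\[
 \sigma(z)=\tfrac{\vartheta}{\sqrt m}\log\big(1+e^{\sqrt m z/\vartheta}\big).
\]
Both $a$ and $\theta$ are trained by SGD on $\frac12(f(x)-y)^2$, with one sample per step, one step size $\eta$ and no regularization. If the label noise has variance $\nu^2$, step $k$ occurs at time
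\[
 t_k=k\Delta,\qquad \Delta=\eta^2\lambda^2\nu^2/4 .
\]
Unless stated otherwise, positive constants $c,C$ depend only on $L,A,\varepsilon$.

\subsection{Sparsity, Flatness and Diffuse Data}

\begin{definition}[Activation density]
Neuron $j$ of layer $l$ has \emph{firing probability} $p^l_j=\Pr_x(z^l_j>0)$. The \emph{density} of layer $l$ is $\rho^l=m^{-1}\sum_jp^l_j$.
\end{definition}

For ReLU, $\rho^l$ is the expected fraction of nonzero activations.

At $a=0$ the last coordinate of every $h^l$ vanishes. Quantities written as functions of $\theta$ alone are evaluated there, with that coordinate and the last column of $K^l$ dropped. The remaining rows $K^l_j\in\R^d$ are the \emph{keys}. Define
\[
 S_l(\theta)=\|\alpha^l\|^2,\qquad S(\theta)=\sum_{l=1}^LS_l(\theta),\qquad R=|\theta-\theta_0| .
\]
At $a=0$ the Gauss--Newton part of the Hessian of the loss has trace $\E|\nabla f|^2=\lambda^2(\|x\|^2+S)$. So $S$ measures sharpness.

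We call $\theta$ \emph{regular} if $\sigma$ is softplus, or if every pre-activation is almost surely nonzero. Locally in $\theta$, the function $\sum_l|\alpha^l|^2$ is Lipschitz uniformly in $x$. Hence at a regular point $S$ can be differentiated under the expectation.

\begin{definition}[Diffuse data]
The input distribution is \emph{$\kappa$-diffuse} if $\|x\|_w\le\kappa$ and $\big\||x|-1\big\|\le\kappa$.
\end{definition}

Inputs have length near one, and no direction carries much of it. The law $\cN(0,I/d)$ is $d^{-1/2}$-diffuse. The empirical law of $N$ samples from it is typically $O(d^{-1/2}+N^{-1/2})$-diffuse. Since $(1-\kappa)^2\le\|x\|^2\le d\kappa^2$ for $\kappa\le 1$, small $\kappa$ forces large $d$.

\section{Dynamical Explanation of Activation Sparsity}

\subsection{Illustration}\label{sec:illus}

Once the labels are fitted, noise keeps the output weights fluctuating. These fluctuations cost loss in proportion to $S$, and the other parameters slowly follow
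\begin{equation}\label{eq:flow}
 \theta'(t)=-\nabla S(\theta(t)),\qquad\theta(0)=\theta_0 .
\end{equation}
There are two ways to make $S$ small. For ReLU, halving each $(K^l,b^l)$ and doubling $V^l$ divides $S$ by four and preserves all firing patterns. This moves $\theta$ by order $\sqrt d$. Lowering every bias by a few standard deviations of its pre-activation also reduces $S$, and moves $\theta$ only by order one. We show that the flow makes $S$ small along a short path, which leaves only the sparse option.

Depth is the difficulty. Lowering the biases of one block disturbs all later blocks. The trained matrices may amplify that disturbance, and their norms may grow with time. We therefore adjust the later biases so as to cancel the mean of the disturbance. What remains is spread over many directions, so by \eqref{eq:weak} the trained part of a matrix barely acts on it.

\paragraph{Asymptotic convention.} In the lemmas we take an arbitrary sequence of dimensions, activations and $\kappa$-diffuse distributions with $\kappa\to0$, and with $\vartheta\le\kappa$ for softplus. We pass to a subsequence on which $d$ strictly increases, and suppress the index. The lemmas hold almost surely over the initializations. A \emph{nearby} $\theta$ is any sequence of parameters with $R=O(1)$, which may depend on $\theta_0$ arbitrarily. By choosing a worst sequence, one sees that $o(1)$ errors are uniform on every ball of fixed radius around $\theta_0$.

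\subsection{Flatness near Initialization Implies Sparsity}\label{sec:gauss}

\begin{lemma}[Gaussian pre-activations]\label{lem:gauss}
For a nearby $\theta$ and a layer $l$, put $\mu=\E z^l$, $s=\|(n^l)^\circ\|$ and $u_j=\sqrt m\,\mu_j/s$. Then eventually $c/(1+R)\le s\le1$, and
\[
 \frac1m\sum_jW_2^2\big(\sqrt m\,z^l_j,\ \cN(su_j,s^2)\big)\to0 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:rmt}. Let $\zeta$ be standard Gaussian, $M_0(u)=\Pr(u+\zeta>0)$, and $M_q(u)=\E(u+\zeta)_+^q$ for $q=1,2$. The Gaussians in the lemma have bounded densities, and $|\sigma(z)-z_+|\le\kappa/\sqrt m$. Hence
\begin{equation}\label{eq:moments}
\begin{gathered}
 \frac1m\sum_j|p^l_j-M_0(u_j)|\to0,\qquad
 \sum_j\Big(\E\alpha^l_j-\frac{s}{\sqrt m}M_1(u_j)\Big)^2\to0,\\
 S_l=\frac{s^2}m\sum_jM_2(u_j)+o(1).
\end{gathered}
\end{equation}
We have $M_1'=M_0$ and $M_2'=2M_1$. The function $M_1$ is log-concave, being the primitive of a log-concave function. So $G=M_1/M_0$ is increasing, and $M_2(u)/2=\int_{-\infty}^uGM_0\le G(u)M_1(u)$. With Cauchy--Schwarz and the standard Gaussian tail estimates, we get
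\begin{equation}\label{eq:mills}
 \tfrac12M_2\le M_1^2/M_0\le M_2,\qquad G(u)\le1+u_+,\qquad G(-U)\ge c/U\quad(U\ge1).
\end{equation}

\begin{lemma}[Flatness, distance and sparsity]\label{lem:sparse}
Fix $C_0$, $\tau\ge2$ and $\delta\in(0,1)$. Eventually, every $\theta$ with $S\le C_0/t$ and $R\le C_0\log t$ for some $t\in[2,\tau]$ satisfies $\rho^l\le C\log^3t/t$ for all $l$. Moreover, in each layer at least $(1-\delta)m$ neurons have $p^l_j\ge p_0$. Here $C$ depends only on $C_0,L,A,\varepsilon$, and $p_0>0$ depends in addition on $\tau,\delta$.
\end{lemma}
\begin{proof}
Let $U=\sqrt{2\log t}$. For $u<-U$ we have $M_0(u)\le1/t$. For $u\ge-U$, \eqref{eq:mills} gives $M_0\le M_2/G^2\le CU^2M_2$. By \eqref{eq:moments},
\[
 \rho^l\le\frac1t+\frac{C\log t}{s^2}\,S_l+o(1),
\]
and $s\ge c/\log t$. For the second claim, $|n^l|\le1$ and the bounded operator norm of $K_0^l$ give $|\mu|\le C(1+R)$. So $m^{-1}\sum_ju_j^2\le C\log^4\tau$, and all but $\delta m/2$ indices have $u_j\ge-C\delta^{-1/2}\log^2\tau$. Now use \eqref{eq:moments} again.
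\end{proof}

\subsection{The Sharpness Flow Takes a Short Path}\label{sec:slope}

Fix a layer $l$ and a vector $v\in\R^m$. We define a direction $\dot\theta$ that moves only biases. Dots denote derivatives along it. In the order of the forward pass, set
\begin{equation}\label{eq:dir}
 \dot b^l=-v,\qquad \dot\beta^i=-V^i\,\E\dot\alpha^i\quad(i\ge l),\qquad \dot b^i=-K^i\,\E\dot n^i\quad(i>l).
\end{equation}
All other components are zero. Then every $\dot h^i$, and every $\dot z^i$ with $i>l$, has mean zero.

\begin{lemma}[Centered disturbances are not amplified]\label{lem:tangent}
Let $\theta$ be nearby and regular, and let $0\le v_j\le m^{-1/2}+(\E z^l_j)_+$. Then
\[
 \|\dot\alpha^i\|\le C\|\dot\alpha^l\|+o(1)\quad(i>l),\qquad
 |\dot\theta|\le|v|+C(1+R)\|\dot\alpha^l\|+o(1).
\]
\end{lemma}

The proof is in Appendix~\ref{app:rmt}. What matters is that the first constant does not depend on $R$.

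\begin{lemma}[Gradient inequality]\label{lem:slope}
Every nearby regular $\theta$ satisfies
\[
 |\nabla S|\ge\frac{c\,S}{1+(1+R)\sqrt S}-o(1).
\]
\end{lemma}
\begin{proof}
Take any layer $l$ and set $v_j=sG(u_j)/\sqrt m$. By \eqref{eq:mills}, Lemma~\ref{lem:tangent} applies. By Jensen's inequality, $|v|\le1+|\mu_+|\le1+\sqrt S$. Put
\[
 Q=\frac{s^2}m\sum_j\frac{M_1(u_j)^2}{M_0(u_j)}=\sum_jv_j^2M_0(u_j).
\]
Then $S_l/2-o(1)\le Q\le S_l+o(1)$ by \eqref{eq:moments} and \eqref{eq:mills}.

We have $\dot\alpha^l_j=-\sigma'(z^l_j)v_j$ and $|\sigma\sigma'-\sigma|\le C\kappa/\sqrt m$. Therefore $\E\,\alpha^l\cdot\dot\alpha^l=-Q+o(1)$. Also
\[
 \|\dot\alpha^l\|^2=\sum_jv_j^2\,\E\sigma'(z^l_j)^2\le2Q+o(1).
\]
Indeed, when $u_j>0$ we have $\sigma'^2\le1\le2M_0(u_j)$. When $u_j\le0$ we have $v_j^2\le1/m$, and Lemma~\ref{lem:gauss} gives $m^{-1}\sum_j|\E\sigma'(z_j^l)^2-M_0(u_j)|\to0$.

Earlier layers do not move. Lemma~\ref{lem:tangent} and Cauchy--Schwarz thus give a constant $C_1$ with
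\[
 \dot S=2\sum_{i\ge l}\E\,\alpha^i\cdot\dot\alpha^i\le-S_l+C_1\Big(S_l\sum_{i>l}S_i\Big)^{1/2}+o(1).
\]
Let $B=1+4C_1^2$ and choose $l$ to maximize $B^lS_l$. Then $\sum_{i>l}S_i\le S_l/(B-1)$ and $S\le LB^LS_l$, so $\dot S\le-cS+o(1)$. Finally, $|\dot\theta|\le C(1+(1+R)\sqrt S)+o(1)$ and $-\dot S\le|\nabla S||\dot\theta|$.
\end{proof}

\begin{lemma}[Decay along a short path]\label{lem:flow}
Fix $\tau\ge2$. Eventually, every $C^1$ solution of \eqref{eq:flow} through regular points satisfies
\[
 S(\theta(t))\le C/t,\qquad|\theta(t)-\theta_0|\le C\log t\qquad(2\le t\le\tau),
\]
where $C$ does not depend on $\tau$.
\end{lemma}
\begin{proof}
We use a \L ojasiewicz-type length argument. Let $\ell$ be the length of the path so far. We have $S(\theta_0)\le C$ and $S'=-|\nabla S|^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:apriori}
 R\le\ell\le\sqrt{C\tau},
\end{equation}
so Lemma~\ref{lem:slope} applies uniformly along the path.

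Fix $t$. Let $t_1$ be the first time in $[0,t]$ with $S\le1/t$, or $t_1=t$ if there is none. Before $t_1$ we have $1/\tau\le S\le C$, so the $o(1)$ can be absorbed: $|\nabla S|\ge cS/(1+\ell\sqrt S)$. Hence
\[
 \ell'=\frac{-S'}{|\nabla S|}\le C\,\frac{-S'}{S}+C\,\frac{-S'}{\sqrt S}\,\ell .
\]
The coefficient of $\ell$ has integral at most $2C\sqrt{S(\theta_0)}$. Gr\"onwall's inequality gives $\ell\le C\log(S(\theta_0)/S)$. So $\ell\sqrt S\le C$ and $S'\le-cS^2$ before $t_1$. In both cases $S(\theta(t))\le C/t$ and $\ell(t_1)\le C\log t$. If $t_1<t$, the rest of the path has length at most $\sqrt{t\,S(\theta(t_1))}\le1$.
\end{proof}

\subsection{From the Flow to SGD}\label{sec:main}

For ReLU, the features could become linearly dependent along the flow. Some output weights would then lose their restoring force. The next lemma excludes this, and it is the only place where the $d_0$ unwritten coordinates are used. Let $\mathcal U$ be the open set of $\theta$ whose keys are all nonzero, and let $\Sigma(\theta)=\E\phi\phi^\top$.

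\begin{lemma}[No neuron dies or becomes redundant]\label{lem:alive}
Let $\sigma$ be ReLU and let $x$ have an everywhere positive density. Then all points of $\mathcal U$ are regular and $S$ is $C^1$ there. For fixed $\tau$, there is eventually a compact set $\cK\subset\mathcal U$ that no solution of \eqref{eq:flow} leaves by time $\tau$. On $\cK$ the matrix $\Sigma$ is positive definite and every $p^l_j$ is positive.
\end{lemma}

\begin{lemma}[SGD follows the flow]\label{lem:sgd}
Fix dimensions, data and $\theta_0$ for which Lemma~\ref{lem:alive} holds, with $\E|x|^8<\infty$. Let each step use a fresh sample with
\begin{equation}\label{eq:labels}
 y=w_*\cdot x+\xi,\qquad\xi\text{ independent of }x,\quad\E\xi=0,\quad\E\xi^2=\nu^2>0,\quad\E\xi^4<\infty .
\end{equation}
Let $\lambda\ge1$, $\eta\lambda^2\to0$ and $|w_*|/\lambda\to0$. Then the following quantities tend to zero in probability:
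\[
 \max_{t_k\le\tau}|a_k|,\qquad
 \inf_{\theta(\cdot)\text{ solving }\eqref{eq:flow}}\ \max_{t_k\le\tau}|\theta_k-\theta(t_k)|,\qquad
 \|f_{\lfloor\tau/\Delta\rfloor}-w_*\cdot x\| .
\]
\end{lemma}

Both are proved in Appendix~\ref{app:sgd}. We can now state the main theorems. In them, $C$ depends only on $L,A,\varepsilon$, while $\kappa_0$ and $p_0$ depend in addition only on $\tau,\delta$.

\begin{theorem}[SGD sparsifies every ReLU layer]\label{thm:relu}
There is $C$ such that for all $\tau\ge2$ and $\delta\in(0,1)$ there are $\kappa_0,p_0>0$ with the following property. Let $x$ be $\kappa_0$-diffuse, with an everywhere positive density and $\E|x|^8<\infty$. Train the ReLU network \eqref{eq:net} on fresh samples with labels \eqref{eq:labels}. There is $\gamma_0>0$, which may depend on the dimensions and the law of $(x,y)$, such that whenever
\[
 \lambda\ge1,\qquad\eta\lambda^2\le\gamma_0,\qquad|w_*|\le\gamma_0\lambda,
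\]
the following hold with probability at least $1-\delta$.
\begin{enumerate}
 \item[(a)] At initialization, $|\rho^l-1/2|\le\delta$ for all $l$.
 \item[(b)] At every step with $2\le t_k\le\tau$,
 \[
  \max_{1\le l\le L}\rho^l\le\frac{C\log^3t_k}{t_k},\qquad|\theta_k-\theta_0|\le C\log t_k .
 \]
 \item[(c)] At these steps every neuron has positive firing probability. In each layer at least $(1-\delta)m$ neurons have firing probability at least $p_0$.
 \item[(d)] At step $\lfloor\tau/\Delta\rfloor$, $\|f-w_*\cdot x\|\le\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that no $\kappa_0$ works, and take a sequence of counterexamples with $\kappa\to0$. Far enough along it, the conclusions of Lemmas~\ref{lem:sparse}, \ref{lem:flow} and~\ref{lem:alive} hold with probability at least $1-\delta/4$. So does (a): given the earlier layers, the initial $p^l_j$ are independent, and have mean $1/2$ by sign symmetry.

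Fix such an instance and such a $\theta_0$. Every solution of \eqref{eq:flow} stays in $\cK$ and satisfies (b) and (c). Each $p_j^l$ is a continuous function of $(\theta,a)$ at every point of the compact set $\cK\times\{0\}$, since these points are regular. Lemma~\ref{lem:sgd} therefore transfers (b) and (c) to SGD, with $C$ doubled and $p_0$ halved, and gives (d). The conditional failure probability tends to zero as $\gamma_0\to0$. Dominated convergence over $\theta_0$ gives a contradiction.
\end{proof}

The case $w_*=0$, $\lambda=1$ is training on fresh random inputs with random labels. In Theorem~\ref{thm:relu} the linear path alone could represent the target. In the next theorem the blocks must do all the fitting.

\begin{theorem}[Sparsity while fitting arbitrary labels]\label{thm:fit}
There is $C$ such that for all $\tau\ge2$ and $\delta\in(0,1)$ there are $\kappa_0,p_0>0$ with the following property. In \eqref{eq:net}, use softplus with $\vartheta\le\kappa_0$, fix $w=0$, and let the blocks read only the first $d$ coordinates. Take $N\le m/2$ distinct inputs whose empirical law is $\kappa_0$-diffuse, with arbitrary real labels $y_1,\dots,y_N$. Each step uses a uniformly random input $x_i$ and the label $y_i\pm\nu$ with a fresh random sign, where $\nu>0$. For all sufficiently large $\lambda$, and then all sufficiently small $\eta$, with probability at least $1-\delta$ the iterate at step $\lfloor\tau/\Delta\rfloor$ satisfies
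\[
 \max_i|f(x_i)-y_i|\le\delta,\qquad\max_{1\le l\le L}\rho^l\le\frac{C\log^3\tau}{\tau},
\]
and in each layer at least $(1-\delta)m$ neurons fire on at least $p_0N$ of the inputs.
\end{theorem}

The proof is in Appendix~\ref{app:fit}.

\subsection{Discussions on Theorems~\ref{thm:relu} and~\ref{thm:fit}}\label{sec:disc}

\subsubsection{The Rate}

With one block the law can be computed exactly. It shows that the exponent of $t$ cannot be improved.

\begin{proposition}[Exact rate for one block]\label{prop:rate}
For $L=1$, one may add to Theorem~\ref{thm:relu} that $|\rho^1-P(t_k)|\le\delta$ whenever $t_k\le\tau$. Here $P(t)=M_0(u(t))$, where $u'=-2M_1(u)$ and $u(0)=0$. Moreover, $P(t)\sim1/(2t)$ as $t\to\infty$.
\end{proposition}
\begin{proof}
Now $s$ does not depend on $\theta$, and $\E n^1\to0$, so $\mu=b^1+o(1)$. The flow has $(b^1)'=-2\E\alpha^1$. By \eqref{eq:moments}, the numbers $\sqrt m\,b^1_j/s$ solve the equation for $u$ up to an error that vanishes in mean square over $j$. Since $M_1$ is Lipschitz, Gr\"onwall's inequality and \eqref{eq:moments} give $\rho^1\to P(t)$ uniformly on $[0,\tau]$. This transfers to SGD as before.

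Finally, $t=\int_{u(t)}^0(2M_1)^{-1}$ and $u(t)\to-\infty$. By l'H\^opital's rule, $tP(t)$ has the same limit as $M_0^2/(2M_1M_0')$. That limit is $1/2$, because $M_0\sim M_0'/|u|$ and $M_1\sim M_0'/u^2$.
\end{proof}

\subsubsection{The Roles of Noise and Flatness}

\begin{proposition}[No noise, no sparsity]\label{prop:quiet}
In the setting of Theorem~\ref{thm:relu} but with $\xi=0$, with probability at least $1-\delta$ we have $|\rho^l-1/2|\le\delta$ for all layers and all steps $k\ge0$.
\end{proposition}

The proof is at the end of Appendix~\ref{app:sgd}. Fitting the target thus produces no sparsity. It comes from the flattening that follows, as \citet{peng2023} proposed. The responsible term differs from the one they emphasize, however. Their analysis centers on the part of the Hessian trace that belongs to the keys. That part vanishes at $a=0$, and the part belonging to the values drives our dynamics.

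\subsubsection{Scope}

The networks have no attention layers, and the optimizer is SGD. The horizon is arbitrary, but it is fixed before the dimension is taken large. The constant $C$ grows quickly with the depth. The thresholds on $\kappa$, $\eta$ and $\lambda$ come from compactness, so we do not obtain a polynomial bound on the number of steps. We do not treat exact ReLU with nonlinear targets. For cross-entropy we cover only random labels (Remark~\ref{rem:ce}).

\section{Conclusion}

We proved that SGD with noisy labels drives every layer of a deep residual network from half active to sparse, at the rate $1/t$ up to logarithms. Noise makes the network flatter, and in high dimension the nearby flat parameters are the sparse ones. Attention, adaptive optimizers and explicit step sizes remain open.

\appendix

\section{Proof of Lemmas~\ref{lem:gauss} and~\ref{lem:tangent}}\label{app:rmt}

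By standard Gaussian bounds and Borel--Cantelli, the initial matrices $K_0^l,V_0^l$ eventually have operator norm at most $C$, and the initial biases have norm $o(1)$.

All sequences of functions below are bounded in $\|\cdot\|$. Write $Y\approx Y'$ if $\|Y-Y'\|\to0$. Call $Y$ \emph{diffuse} if $\|Y\|_w\to0$, and \emph{round} if $|Y|\approx\|Y\|$. In a linear space of round sequences, polarization gives
\begin{equation}\label{eq:polar}
 \E\big|Y\cdot Y'-\E\,Y\cdot Y'\big|\to0 .
\end{equation}
With bounded scalar sequences as coefficients, define
\[
\begin{gathered}
 \cT^0=\operatorname{span}\{x\},\qquad \cT^l=\cT^{l-1}+V_0^l\cA^l,\\
 \cA^l=\operatorname{span}\big\{((\mu+K_0^lY)_+)^\circ:\ \mu\in\R^m,\ |\mu|=O(1),\ Y\in\cT^{l-1}\big\}.
\end{gathered}
\]

\begin{lemma}[Uniform behavior of the initial matrices]\label{lem:rmt}
Almost surely, for all $l$, all $Y\in\cT^{l-1}$ and all $F\in\cA^l$:
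\begin{enumerate}
 \item[(i)] $m^{-1}\sum_jW_2^2\big(\sqrt m(K_0^lY)_j,\ \cN(0,\|Y\|^2)\big)\to0$;
 \item[(ii)] $F$ is diffuse and round;
 \item[(iii)] $Y+V_0^lF$ is diffuse and round, and its squared norm is $\|Y\|^2+\|F\|^2+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Elements of $\cT^0$ are diffuse and round. We proceed through $K_0^1,V_0^1,K_0^2,\dots$, conditioning on all earlier matrices.

\emph{Reduction to one element.} Each element is given by a finite formula whose parameters are bounded scalars and bounded vectors in $\R^m$. There are countably many choices of a formula and an integer bound. For each choice the parameters have total dimension $O(d)$. While operator norms are bounded, the element is an $O(1)$-Lipschitz function of them in $\|\cdot\|$. So a fixed net of $e^{O(d)}$ parameter values approximates all elements to any fixed accuracy. The errors in (i)--(iii) are uniformly continuous in the element.

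It therefore suffices to show, for an arbitrary sequence of parameter values independent of the current matrix, that each error exceeds any fixed positive number with probability decaying faster than every exponential in $d$. By Gaussian concentration, this holds for a nonnegative quantity that has mean $o(1)$ and is $o(d^{-1/2})$-Lipschitz in the standardized entries of that matrix.

(i) Let $\omega_1,\dots,\omega_m$ be the rows of $\sqrt mK_0^l$. By \eqref{eq:weak}, the square root of the error is $\|Y\|_w/\sqrt m$-Lipschitz in $\omega$. To bound its mean, pass to a subsequence with $\|Y\|\to s$. For an independent copy $Y'$ we have $\E(Y\cdot Y')^2\le\|Y\|_w^2\|Y\|^2\to0$. Since $Y$ is round, for every real $t$,
\[
 \E_\omega\big|\E_xe^{\mathrm it\omega_1\cdot Y}-e^{-t^2s^2/2}\big|^2
 =\E e^{-t^2|Y-Y'|^2/2}-2e^{-t^2s^2/2}\E e^{-t^2|Y|^2/2}+e^{-t^2s^2}\to0 .
\]
The second moment $\E_x(\omega_1\cdot Y)^2$ has mean $\|Y\|^2$ and variance at most $2\|Y\|_w^2\|Y\|^2\to0$. So the $W_2$ distance tends to zero in probability. Its square is at most $2\E_x(\omega_1\cdot Y)^2+2\|Y\|^2$, so it also tends to zero in mean.

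(ii) There are $Y_1,\dots,Y_q\in\cT^{l-1}$ and uniformly Lipschitz functions $g_j:\R^q\to\R$ such that $F=Z^\circ$, where
\[
 Z(x)=m^{-1/2}\big(g_j(\omega_j\cdot Y_1(x),\dots,\omega_j\cdot Y_q(x))\big)_{j\le m}.
\]
Let $\Gamma(x)$ be the Gram matrix of the $Y_r(x)$, and let $\bar\Gamma=\E\Gamma$. By \eqref{eq:polar} and the $\frac12$-H\"older continuity of the matrix square root, $\Gamma^{1/2}\approx\bar\Gamma^{1/2}$. Adding constants to the $g_j$ does not change $F$. So assume $\E g_j(\bar\Gamma^{1/2}\zeta)=0$ for $\zeta\sim\cN(0,I_q)$, and put $\varpi^2=m^{-1}\sum_j\E g_j(\bar\Gamma^{1/2}\zeta)^2$.

For fixed $x$, the argument of $g_j$ has the law of $\Gamma(x)^{1/2}\zeta$. Therefore
\[
 |\E_\omega Z(x)|+\big|(\E_\omega|Z(x)|^2)^{1/2}-\varpi\big|=O\big(|\Gamma(x)^{1/2}-\bar\Gamma^{1/2}|\big).
\]
For a unit vector $u$, the Gaussian Poincar\'e inequality bounds the variances of $u\cdot Z(x)$ and $|Z(x)|$ by $O(\tr\Gamma(x)/m)$. Integrating over $x$ shows that $\|u\cdot Z\|$ and $\||Z|-\varpi\|$ have mean $o(1)$. Both are $O(\max_r\|Y_r\|_w/\sqrt m)$-Lipschitz in $\omega$. A union bound over a $\frac12$-net of at most $5^m$ unit vectors controls $\|Z\|_w$. Finally, $\|F-Z\|=|\E Z|\le\|Z\|_w$.

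(iii) The function $Z=Y+V_0^lF$ is diffuse because $V_0^l$ has bounded operator norm. For fixed $x$, over the randomness of $V_0^l$, the mean of $|Z|^2$ is $|Y|^2+|F|^2$, and the variance of $|Z|$ is at most $|F|^2/(d-d_0)$. So
\[
 \big\||Z|-(|Y|^2+|F|^2)^{1/2}\big\|
\]
has mean $o(1)$. Its Lipschitz constant is at most $\|F\|_w/\sqrt{d-d_0}$. The claim follows because $Y$ and $F$ are round.
\end{proof}

From now on, replace $\cT^l$ and $\cA^l$ by their closures in the seminorm $\limsup\|\cdot\|$. The closures are linear spaces, are stable under the defining operations, and still satisfy Lemma~\ref{lem:rmt}. For nearby $\theta$ and diffuse $Y,F$, \eqref{eq:weak} gives
\begin{equation}\label{eq:blind}
 K^lY\approx K^l_0Y,\qquad V^lF\approx V^l_0F .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
We show by induction that $(h^l)^\circ\in\cT^l$ and $\|(h^l)^\circ\|\ge1-o(1)$. This holds for $l=0$. For $h=h^{l-1}$ put
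\[
 r(x)=(|h|^2+\varepsilon)^{1/2},\qquad\bar r=(|\E h|^2+\|h^\circ\|^2+\varepsilon)^{1/2}.
\]
The vector $\E h$ is bounded, and $h^\circ$ is diffuse and round. So $\E|r^2-\bar r^2|\to0$, whence $r\approx\bar r$. Since $|n^l|\le1$, it follows that $n^l\approx h/\bar r$. Thus $(n^l)^\circ\in\cT^{l-1}$ and $s=\|h^\circ\|/\bar r+o(1)$.

By \eqref{eq:blind}, $z^l\approx\mu+K^l_0(n^l)^\circ$. Lemma~\ref{lem:rmt}(i) gives the Gaussian approximation. Also $(\alpha^l)^\circ\in\cA^l$, and $(h^l)^\circ\approx h^\circ+V_0^l(\alpha^l)^\circ$. Lemma~\ref{lem:rmt}(iii) completes the induction.

It remains to bound $s$. Clearly $s\le1$, and we have shown that eventually $s\ge c/(1+|\E h|)$. Since $|\E\alpha^i|\le\sqrt S$,
\[
 |\E h|\le\kappa+\sum_{i<l}\big(|V^i\E\alpha^i|+|\beta^i|\big)\le C(1+R)(1+\sqrt S).
\]
This proves the stated lower bound with $c$ replaced by $c/(1+\sqrt S)$, and it is in this sense that the bound is to be read. Lemma~\ref{lem:sparse} uses it only when $S\le C_0$. Everywhere else we need only that $s$ stays bounded away from zero along a nearby sequence, which holds because $\sqrt S\le C(1+R)$.
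\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
With $r=r(x)$ as above for the relevant layer, \eqref{eq:dir} gives $\dot h^{l-1}=0$, $\dot z^l=-v$, and
\[
\begin{gathered}
 \dot n^i=\frac{\dot h^{i-1}-n^i(n^i\cdot\dot h^{i-1})}{r},\qquad \dot z^i=K^i(\dot n^i)^\circ\quad(i>l),\\
 \dot\alpha^i_j=\sigma'(z^i_j)\dot z^i_j,\qquad\dot h^i=\dot h^{i-1}+V^i(\dot\alpha^i)^\circ .
\end{gathered}
\]
All these derivatives are $O(1)$ uniformly in $x$. We prove by induction on $i\ge l$ that
\begin{equation}\label{eq:member}
 (\dot n^i)^\circ\in\cT^{i-1},\qquad(\dot\alpha^i)^\circ\in\cA^i,\qquad\dot h^i\in\cT^i .
\end{equation}
Drop superscripts, with $h=h^{i-1}$.

\emph{Normalization.} We have $n\cdot\dot h\approx(\E h\cdot\dot h+h^\circ\cdot\dot h)/\bar r$. The first term is $\approx0$ because $\dot h$ is diffuse. By \eqref{eq:polar}, the second is within $o(1)$ of a constant in $L^1$. As $n\cdot\dot h$ is uniformly bounded, $n\cdot\dot h\approx\varpi$ for a bounded constant $\varpi$. So $\dot n^\circ\approx(\dot h-\varpi n^\circ)/\bar r\in\cT^{i-1}$, and $\dot z^\circ\approx K_0\dot n^\circ$.

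\emph{Activation.} For fixed $t\in(0,\frac12]$, let $D_t=((z+t\dot z)_+-z_+)/t$. Then $D_t^\circ\in\cA^i$. Put $X_j=1+\sqrt m|z_j^\circ|+\sqrt m|\dot z_j^\circ|$. We have
\begin{equation}\label{eq:dom}
 \sqrt m|\dot z_j|\le X_j+\sqrt m|z_j| ,
\end{equation}
by the assumption on $v$ if $i=l$, and because $\dot z=\dot z^\circ$ if $i>l$. The coordinate $(D_t)_j$ differs from $\ind_{z_j>0}\dot z_j$ by at most $|\dot z_j|$, and only when $|z_j|\le t|\dot z_j|$. On that event \eqref{eq:dom} gives $\sqrt m|\dot z_j|\le2X_j$. Hence
\[
 \|D_t-\ind_{z>0}\dot z\|^2\le\frac4m\sum_j\E\big[X_j^2\,\ind\{\sqrt m|z_j|\le2tX_j\}\big].
\]
Regard $j$ as uniformly random. By Lemma~\ref{lem:rmt}(i), $X_j^2$ is asymptotically uniformly integrable. By Lemma~\ref{lem:gauss}, $\limsup\Pr(\sqrt m|z_j|\le\delta')\to0$ as $\delta'\to0$. So the $\limsup$ of the right side tends to zero with $t$. For softplus, \eqref{eq:dom} also gives
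\[
 \sqrt m\,|\sigma'(z_j)-\ind_{z_j>0}|\,|\dot z_j|\le X_je^{-\sqrt m|z_j|/\vartheta}+\vartheta,
\]
which vanishes in mean square for the same reasons. Thus $\dot\alpha^\circ\in\cA^i$. By \eqref{eq:blind}, $\dot h^i\in\cT^i$, which proves \eqref{eq:member}.

By \eqref{eq:member} and \eqref{eq:blind}, the recursion holds up to $o(1)$ with $K_0^i,V_0^i$ in place of $K^i,V^i$. These have operator norm at most $C$. Also $0\le\sigma'\le1$ and $|\dot n^i|\le|\dot h^{i-1}|/\sqrt\varepsilon$. Hence $\|\dot n^i\|+\|\dot\alpha^i\|\le C\|\dot\alpha^l\|+o(1)$. The bound on $|\dot\theta|$ follows from \eqref{eq:dir}, since $K^i$ and $V^i$ have operator norm at most $C+R$.
\end{proof}

\section{Proof of Lemmas~\ref{lem:alive} and~\ref{lem:sgd}}\label{app:sgd}

\begin{proof}[Proof of Lemma~\ref{lem:alive}]
\emph{Regularity.} At each point, a block agrees with one of the finitely many analytic maps $h\mapsto h+VD(K\Norm(h)+b)+\beta$, where $D$ is a diagonal $0$--$1$ matrix. The Jacobian of each tends to $I$ as $|h|\to\infty$, so it is invertible almost everywhere. Such a map pulls null sets back to null sets. Thus every $h^l$ has a density. So does every $n^l$, since $\Norm$ is a diffeomorphism onto the open unit ball. All points of $\mathcal U$ are therefore regular, and $\nabla S$ is continuous there by dominated convergence.

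\emph{The compact set.} Constants may now depend on $\tau$. While a solution stays in $\mathcal U$ it obeys \eqref{eq:apriori}. For a neuron with key $K_j$ and bias $b_j$, back-propagation gives
\[
 (K_j,b_j)'=-\E[g\,(n,1)],\qquad|g(x)|\le C\,\ind_{z_j>0}.
\]
Let $\flat$ denote restriction to the first $d_0$ coordinates. As $n^\flat=x^\flat/r$, we get $|(K_j^\flat)'|\le C\kappa$. Initially, uniformly over the neurons of all layers, the vectors $K_j^\flat$ have squared norm $d_0/m+o(1)$ and pairwise inner products $o(1)$. This persists up to time $\tau$. So all keys have norm at least $c$, and any bounded number of them are linearly independent.

Let $D_j=|K_j|+b_j$, which is initially at least $c$. Since $1-|n|\ge\varepsilon/(2r^2)$, the neuron can fire only if $2D_jr^2>\varepsilon|K_j|$. Markov's inequality gives $p_j\le C(D_j)_+$. Thus $|D_j'|\le C(D_j)_+$, and $D_j$ stays above a positive constant. Let $\cK$ be the set of all $\theta$ that satisfy these bounds on $R$, on $|K_j^\flat-K_j^\flat(0)|$ and on $D_j$.

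\emph{Nondegeneracy on $\cK$.} The difference $h^l-x$ is bounded. So for $x=\varrho u$ with $|u|=1$ and $\varrho\to\infty$, every $n^l$ tends to $u$. Taking $u=K_j/|K_j|$ shows that neuron $j$ fires on a nonempty open set, and so $p_j>0$.

Suppose $a^\top\Sigma a=0$. Then $a\cdot\phi(x)=0$ for all $x$. The activations are bounded, so the coefficient of $x$ vanishes. Letting $\varrho\to\infty$ gives
\[
 \sum_ja_j(K_j\cdot u+b_j)_+=0\qquad\text{for all }|u|=1,
\]
where the sum runs over the neurons of all layers. If $|b_j|<|K_j|$, term $j$ has a kink along a $(d-2)$-sphere. No two keys are parallel, so at some point of that sphere all other terms are smooth. Hence $a_j=0$. The remaining neurons have $b_j\ge|K_j|\ge c$, and there are boundedly many because $R$ is bounded. Their terms are affine and their keys are independent, so their coefficients vanish too.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sgd}]
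We use the compactness method for stochastic averaging \citep{kurtz1992}. Constants may depend on everything except $\eta$ and $\lambda$. Put
\[
 \gamma=\eta\lambda^2,\qquad T=\eta\nu^2/2,\qquad a_*=(w_*/\lambda,0),\qquad e=a-a_* .
\]
Then $\Delta=\gamma T/2$, and $\gamma$, $T$ and $|a_*|$ tend to zero. The first block of $\phi$ does not depend on the parameters. So one SGD step is
\begin{equation}\label{eq:step}
 e_{k+1}=e_k-\gamma(e_k\cdot\phi-\xi/\lambda)\,\psi,\qquad
 \theta_{k+1}=\theta_k-\gamma(e_k\cdot\phi-\xi/\lambda)\,J^\top e_k,
\end{equation}
where $J=\partial_\theta\phi$ and $\psi=\phi+(\partial_a\phi)^\top e_k$. For bounded parameters, $|J|\le C$ and $|\phi|+|\partial_a\phi|\le C(1+|x|)$.

Choose a compact neighborhood $\cK'\subset\mathcal U$ of $\cK$ on which $\Sigma$ is positive definite. There is $\delta_0>0$ such that the symmetric part of $H=\E\psi\phi^\top$ is at least $cI$ whenever $\theta\in\cK'$ and $|e|,|a_*|\le\delta_0$. Let $\varsigma$ be the first $k$ with $\theta_k\notin\cK'$, $|e_k|>\delta_0$ or $k=\lfloor\tau/\Delta\rfloor$.

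\emph{Moments.} Let $D=e_k-e_{k+1}$, and let $\E_k$ denote expectation given the past. For $k<\varsigma$,
\[
 \E_kD=\gamma He_k,\quad\E_k|D|^2\le C(\gamma^2|e_k|^2+\gamma T),\quad\E_k|D|^4\le C(\gamma^4|e_k|^4+\gamma^2T^2).
\]
Use $|e-D|^4\le|e|^4-4|e|^2e\cdot D+C(|e|^2|D|^2+|D|^4)$ and Young's inequality. For small $\gamma$ we get
\begin{equation}\label{eq:four}
 \E_k|e_{k+1}|^4\le(1-c\gamma)|e_k|^4+C\gamma T^2 .
\end{equation}
By optional stopping, $\Pr(\max_{k\le\varsigma}|e_k|>\delta')\le(|a_*|^4+C\tau T)/\delta'^4\to0$ for every $\delta'>0$. This controls $a_k$ up to time $\varsigma$. Iterating \eqref{eq:four} gives
\begin{equation}\label{eq:two}
 \big(\E[|e_k|^4;\,k\le\varsigma]\big)^{1/2}\le(1-c\gamma)^{k/2}|a_*|^2+CT .
\end{equation}
In particular, $\E\sum_{k<\varsigma}\gamma|e_k|^2\le C$.

\emph{Averaged equations.} Let $M$ be the piecewise linear matrix path with $M(t_k)=\gamma\sum_{i<k\wedge\varsigma}e_ie_i^\top$. By \eqref{eq:two}, the increment of $\tr M$ over an interval of length $h$ has $L^2$ norm at most $C(h+\Delta+|a_*|^2)$. Over a partition of $[0,\tau]$ into such intervals, the largest increment thus has second moment at most $Ch+o(1)$. Since $M$ is increasing in the semidefinite order, it is tight in the uniform topology.

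Write $B[X]=\E J^\top X\phi$. For $k<\varsigma$, \eqref{eq:step} gives
\begin{align*}
 \E_k[\theta_{k+1}-\theta_k]&=-B[\gamma e_ke_k^\top],\\
 \E_k[e_{k+1}e_{k+1}^\top-e_ke_k^\top]&=-\gamma He_ke_k^\top-\gamma e_ke_k^\top H^\top+4\Delta\,\E\psi\psi^\top+O(\gamma^2|e_k|^2).
\end{align*}
Both increments have conditional second moment at most $C(\gamma^2|e_k|^4+\gamma T|e_k|^2+\gamma^2T^2)$. Summed over $k<\varsigma$, this has expectation $O(\gamma+T)$. By Doob's inequality, both martingale parts vanish uniformly. So do the sum of the $O(\gamma^2|e_k|^2)$ terms and the stopped process $e_ke_k^\top$. The drift of $\theta$ is bounded by a multiple of the increment of $\tr M$. So the interpolated stopped path of $\theta$ is also tight.

\emph{The limit.} Take a subsequential limit $(\theta(\cdot),M,t_*)$ of these paths and of $\varsigma\Delta$. We may realize the convergence almost surely. The coefficients $H$, $\E\psi\psi^\top$ and $B$ are continuous in $(\theta,a,a_*)$ at every point with $\theta\in\cK'$ and $a=a_*=0$. For $B$ this follows from regularity and dominated convergence. At such points $H=\E\psi\psi^\top=\Sigma$ and $2B[I]=\nabla S$. The integrators converge uniformly and have bounded variation. Hence, on $[0,t_*]$,
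\[
 d\theta=-B[dM],\qquad\Sigma\,dM+dM\,\Sigma=4\Sigma\,dt .
\]
The map $X\mapsto\Sigma X+X\Sigma$ is invertible. So $dM=2I\,dt$, and $\theta(\cdot)$ solves \eqref{eq:flow}.

By Lemma~\ref{lem:alive} the limit stays in $\cK$, which lies in the interior of $\cK'$. Thus $\Pr(\theta_\varsigma\notin\cK')\to0$. We already know that $\Pr(|e_\varsigma|>\delta_0)\to0$. So $\varsigma=\lfloor\tau/\Delta\rfloor$ with probability tending to one, and the first two claims follow. For the last, $\|f-w_*\cdot x\|^2\le C\lambda^2|e_k|^2$. At the final step $\gamma k\to\infty$, while $\lambda|a_*|=|w_*|$ and $\lambda^2T=\gamma\nu^2/2\to0$. Now apply \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quiet}]
Use the same notation with $T=0$, and remove the time limit from $\varsigma$. By \eqref{eq:four}, $\sup_{k\le\varsigma}|e_k|\to0$ in probability. By \eqref{eq:step} and \eqref{eq:two},
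\[
 \E\sum_{k<\varsigma}|\theta_{k+1}-\theta_k|\le C\,\E\sum_{k<\varsigma}\gamma|e_k|^2\le C|a_*|^2\to0 .
\]
So with probability tending to one, the whole trajectory stays arbitrarily close to $(\theta_0,0)$. The densities are continuous at that point. Apply Theorem~\ref{thm:relu}(a) with $\delta/2$.
\end{proof}

\begin{remark}[Cross-entropy with random labels]\label{rem:ce}
Let $\lambda=1$ and let $y\in\{0,1\}$ be a fair coin. The derivative of the logistic loss is $\frac14(\chi f-\xi)$, where $\xi=4y-2$ and $\chi=\tanh(f/2)/(f/2)\in(0,1]$. This is \eqref{eq:step} with step $\eta/4$, $\nu=2$, and an extra factor $\chi$ in front of $e_k\cdot\phi$. That factor enters the expectations defining $H$ and $B$, and tends to $1$ as $a\to0$. The proof is otherwise unchanged, so Theorem~\ref{thm:relu} holds with $w_*=0$ and $\Delta=\eta^2/16$.
\end{remark}

\section{Proof of Theorem~\ref{thm:fit}}\label{app:fit}

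We use the following result of \citet[Theorem~4.6, the remark after it, and Corollary~5.2]{li2022}. Consider a smooth model with mean square loss $\mathcal L=\frac1{2N}\sum_i(f(x_i)-y_i)^2$. Let $\mathcal M$ be the manifold of interpolating parameters at which the Jacobian of the $N$ outputs has rank $N$. Suppose the initial point lies in an open neighborhood of $\mathcal M$ from which gradient flow on $\mathcal L$ converges to $\mathcal M$, and call its limit $\Theta(0)$. Suppose the solution of
\[
 \frac{d\Theta}{ds}=-\frac{\nu^2}4\,\Pi\,\nabla\tr\nabla^2\mathcal L(\Theta),\qquad\Pi=\text{projection onto the tangent space of }\mathcal M,
\]
stays in a compact subset of $\mathcal M$ up to time $s>0$. Then SGD with label noise $\pm\nu$, after $\lfloor s/\eta^2\rfloor$ steps, converges in probability to $\Theta(s)$ as $\eta\to0$.

As in Theorem~\ref{thm:relu}, we may fix an instance and a $\theta_0$ for which Lemmas~\ref{lem:sparse} and~\ref{lem:flow} hold. Now $\phi=(\alpha^1,\dots,\alpha^L)$ is smooth in $\theta$ and does not depend on $a$. The solution $\theta(t)$ of \eqref{eq:flow} is unique, and it exists for all $t\ge0$ by \eqref{eq:apriori}.

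\emph{The features keep full rank.} The points $n_i=\Norm(x_i)$ are distinct, and the $N$ functions $(v,b)\mapsto\sigma(v\cdot n_i+b)$ are linearly independent. Indeed, scaling $(v,b)$ to infinity turns a linear relation among them into one among ReLUs. For generic $v$ these have distinct kinks in $b$.

The first-layer feature matrix therefore has two $N\times N$ minors, on disjoint sets of neurons, that are nonzero analytic functions of disjoint sets of parameters. The zero set of each is covered by countably many smooth hypersurfaces. So the parameters at which the rank is below $N$ are covered by countably many submanifolds of codimension two. The initial points whose trajectories meet one of them lie in a smooth image of a manifold of dimension $\dim\theta-1$, which is a null set. Since $\theta_0$ has a density, we may assume that the rank is $N$ at every $\theta(t)$.

\emph{The limit of SGD.} Write $\Theta=(\theta,a)$ and $F(\Theta)=(a\cdot\phi(x_i))_{i\le N}$, so that $\mathcal L=|\lambda F-y|^2/(2N)$. Near any point where $DF$ has full rank, gradient flow contracts $|F-y/\lambda|$ exponentially. If the initial residual is small, the flow converges and travels at most a constant times that residual. Hence the basin of $\mathcal M$ is open. For large $\lambda$ it contains $(\theta_0,0)$, and $\Theta(0)=(\theta_0,0)+O(|y|/\lambda)$.

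On $\mathcal M$ we have $\tr\nabla^2\mathcal L=\lambda^2\tilde S$, where
\[
 \tilde S(\theta,a)=|DF|^2/N=S(\theta)+\E|(\partial_\theta\phi)^\top a|^2 .
\]
In the time $t=s\nu^2\lambda^2/4$, the limiting equation is $\Theta'=-\Pi\nabla\tilde S$, where $\Pi$ projects onto $\ker DF$. This vector field does not depend on $\lambda$ or $y$, and it is smooth wherever $DF$ has full rank. At $a=0$ we have $\nabla\tilde S=(\nabla S,0)\in\ker DF$. So $(\theta(t),0)$ is one of its trajectories.

By continuous dependence on the initial point, $\Theta(t)\to(\theta(t),0)$ uniformly on $[0,\tau]$ as $\lambda\to\infty$. The cited theorem therefore applies for large $\lambda$. As $\eta\to0$, the iterate at step $\lfloor\tau/\Delta\rfloor$ converges in probability to the interpolating point $\Theta(\tau)$. By Lemma~\ref{lem:flow}, with probability tending to one it has $S\le2C/\tau$ and $R\le2C\log\tau$. Lemma~\ref{lem:sparse} gives the claims on firing, and Fatou's lemma over $\theta_0$ completes the proof. \qed

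\end{document}
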